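\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb{P}_{n_2}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{\large\bf A short proof of identification with instrumental variables\\ from an auxiliary dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract: An instrumental variable is sometimes recorded only in a study that did not measure the outcome. Shuai, Luo, Li and He showed that a causal effect can still be identified, by regressing the outcome on functions of the treatment and a projected control function. We prove their theorem in a few lines, under its original assumptions. The confounding bias and the projected control function are multiples of one random variable, and the rank condition already makes the latter nonzero. No moment of the unobserved variables has to be computed. The same argument handles covariates and treatment-dependent selection. We also give a short analysis of the associated estimator, which confirms its consistency and shows that its stated limiting distribution omits a term.}

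\vspace{9pt}
\noindent{\it Key words and phrases:} Control function, data fusion, generated regressor, instrumental variable.
\end{quotation}

\section{Introduction}

An association in observational data may reflect common causes that were never measured. Instrumental variables offer a way around this difficulty, because they move the treatment while being unrelated to those causes and having no other path to the outcome \citep{angrist1996}. In a structural equation model, one way to use an instrument is to adjust the outcome regression for the residual of the treatment equation, which is called the control function \citep{heckman1976,wooldridge2015,guo2016}.

The variables needed for such an analysis are often spread over several studies. Two-sample methods pair instrument--treatment data with instrument--outcome data \citep{angrist1992,inoue2010,sun2022}, and \citet{li2024} borrow from an auxiliary population in which all three variables are recorded. Each of these designs observes the instrument together with the outcome somewhere. \citet{shuai2026} removed that requirement. They project the control function onto the treatment in one dataset and adjust for the projection in another. Their main result, Theorem 1 of their paper, says that this regression recovers the causal parameter.

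In this paper, we give a short proof of that theorem. One of its two assumptions puts the confounding bias and the projected control function on a common line through the origin. The other ensures that the projected control function spans the line, so the regression absorbs the bias. We never evaluate the constants of proportionality, and we do not use the variance restrictions or the independence between the confounders and the treatment error.

The projection and both assumptions are due to \citet{shuai2026}. The closest other argument we know is the linear identification argument of proximal causal inference \citep{tchetgen2020,liu2024}. It takes conditional expectations in two equations and eliminates the confounder, dividing by its coefficient in the proxy equation. Our proof uses the same elimination. What we add is that the rank condition alone justifies it. The theorem is elementary, so the saving is modest. Moreover, the original proof is in an online supplement that we were unable to consult. Our comparison is therefore with the route set out in the main text of \citet{shuai2026}, and we cannot exclude that the supplement takes the same shortcut. All references to their statements are to the arXiv version.

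Section~\ref{model} fixes the model. Section~\ref{ident} reviews the calculation to be avoided and gives the proof. Section~\ref{est} treats the estimator, Section~\ref{ext} allows selection on the treatment, and Section~\ref{dis} concludes. The secondary results are proved in the Supplementary Material at the end, and the proof of Theorem~\ref{thm1} depends on none of them.

\section{Notation and Model}\label{model}

We work in the setting of \citet{shuai2026}. The treatment $A$ and outcome $Y$ are scalars, $Z$ is the instrument, and $\bm U\in\mathbb R^t$ collects the unmeasured confounders. For a known vector of functions $\bm g$,
\begin{equation}\label{eq:model}
\begin{aligned}
Y&=\bm\alpha^\T\bm g(A)+\bm\beta^\T\bm U+\eta,\\
A&=m(Z)+\bm l^\T\bm U+\varepsilon .
\end{aligned}
\end{equation}
Here $Z\indep\bm U$, $\varepsilon\indep(Z,\bm U)$, $E(\eta\mid Z,A,\bm U)=0$, $\mathrm{var}(\bm U)=\bm I_t$ and $\mathrm{var}(\varepsilon)=\sigma^2$. The variables $\bm U$, $\varepsilon$, $A$, $\bm g(A)$ and $Y$ are centered. Moving the treatment from $a$ to $a'$ changes the outcome by $\bm\alpha^\T\{\bm g(a')-\bm g(a)\}$, so $\bm\alpha$ is the parameter of interest.

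An auxiliary dataset $\mathcal O_1$ holds $n_1$ independent copies of $(Z,A)$. An independent primary dataset $\mathcal O_2$ holds $n_2$ independent copies of $(A,Y)$, and $n_2/n_1\to r\in(0,\infty)$. We write $R=0$ for auxiliary units and $R=1$ for primary units, and until Section~\ref{ext} we take $R\indep(Z,A,Y)$. The expectations in the statement of Theorem~\ref{thm1} are assumed finite. Random variables that agree almost surely are regarded as equal.

\section{Identification}\label{ident}

\subsection{Review of the control function projection}\label{rev}

The control function $A-m(Z)=\bm l^\T\bm U+\varepsilon$ cannot be formed in $\mathcal O_2$, where $Z$ is missing. \citet{shuai2026} replace it by its projection
\[
C(A)=E\{A-m(Z)\mid A\},
\]
and use the regressors $\bm h(A)=\{\bm g(A)^\T,C(A)\}^\T$. They make two assumptions.

\begin{assumption}\label{A1}
No nontrivial linear combination of the components of $\bm h(A)$ is zero.
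\end{assumption}

\begin{assumption}\label{A2}
There is a vector $\bm v\in\mathbb R^t$ such that $E(\bm U\mid A)=\bm vE(\varepsilon\mid A)$.
\end{assumption}

Assumption~\ref{A1} is the usual rank condition, and says exactly that $E\{\bm h(A)\bm h(A)^\T\}$ is invertible. Assumption~\ref{A2} holds, for example, when $(\bm U,\varepsilon)$ is Gaussian.

After stating Assumption~\ref{A2}, \citet{shuai2026} determine $\bm v$ from $E(A\bm U)=\bm vE(A\varepsilon)$. The independence and variance restrictions give $E(A\bm U)=\bm l$ and $E(A\varepsilon)=\sigma^2$, whence $\bm v=\bm l/\sigma^2$. Continuing along this route, one finds $C(A)=(1+\bm l^\T\bm l/\sigma^2)E(\varepsilon\mid A)$, notes that the factor is positive, and solves for
\begin{equation}\label{eq:old}
E(\bm U\mid A)=\frac{\bm l}{\bm l^\T\bm l+\sigma^2}\,C(A).
\end{equation}
This can then be substituted in the outcome equation. The next subsection does without the whole calculation.

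\subsection{Identification without moment calculations}

\begin{theorem}[\citealp{shuai2026}]\label{thm1}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Let $(\bm D_{11},\bm D_{12})$ be the first block row of $\bm D=[E\{\bm h(A)\bm h(A)^\T\}]^{-1}$, partitioned like $\bm h$. Then $\bm\alpha$ is identified, and
\begin{equation}\label{eq:id}
\bm\alpha=\bm D_{11}E\{\bm g(A)Y\mid R=1\}+\bm D_{12}E\{C(A)Y\mid R=1\}.
\end{equation}
\end{theorem}

\begin{proof}
By Assumption~\ref{A2}, both
\[
C(A)=E(\bm l^\T\bm U+\varepsilon\mid A)
\quad\text{and}\quad
E(Y\mid A)-\bm\alpha^\T\bm g(A)=E(\bm\beta^\T\bm U\mid A)
\]
are constant multiples of $E(\varepsilon\mid A)$. By Assumption~\ref{A1} the first is not the zero variable, so the second is a constant multiple of the first:
\begin{equation}\label{eq:reg}
E(Y\mid A)=\bm\alpha^\T\bm g(A)+\rho\,C(A)\quad\text{for some }\rho\in\mathbb R.
\end{equation}
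Multiplying by $\bm D\bm h(A)$ and taking expectations gives $\bm DE\{\bm h(A)Y\}=(\bm\alpha^\T,\rho)^\T$, whose first block is \eqref{eq:id} because $R\indep(A,Y)$. Finally, $m(Z)=E(A\mid Z)$, so $C$ and $\bm D$ are determined by the law of $(Z,A)$, from which $\mathcal O_1$ is drawn.
\end{proof}

Assumption~\ref{A1} is needed in any case to define $\bm D$. Using it a second time replaces everything that led to \eqref{eq:old}. Of the distributional restrictions listed after \eqref{eq:model}, the proof uses only the two consequences $E(\eta\mid A)=0$ and $E(\bm l^\T\bm U+\varepsilon\mid Z)=0$. The theorem thus remains true when $\varepsilon$ is correlated with $\bm U$, or when the variance of either depends on $Z$.

The proof rests on the single fact that the confounding bias is proportional to $C(A)$. This fact is also necessary, if the formula is to hold for every choice of outcome model.

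\begin{proposition}\label{prop}
Fix the treatment equation and the law of $(Z,\bm U,\varepsilon)$, with $\sigma^2>0$. If \eqref{eq:id} holds for every outcome equation in \eqref{eq:model} that satisfies Assumption~\ref{A1}, then each component of $E(\bm U\mid A)$ is a multiple of $C(A)$, and Assumption~\ref{A2} holds.
\end{proposition}

Baseline covariates $W$, recorded in both datasets, are handled by the same proof.

\begin{corollary}\label{cor}
In \eqref{eq:model}, replace $m(Z)$ by $m(Z,W)$ and add an unknown term $k(W)$ to the outcome equation. Suppose that $Y$ and $k(W)$ are square integrable, $(\bm U,\varepsilon)\indep(Z,W)$, $R\indep(Z,W,A,Y)$, $E(\eta\mid A,W)=0$ and $E(\bm U\mid A,W)=\bm vE(\varepsilon\mid A,W)$. Put
\[
\tilde{\bm g}=\bm g(A)-E\{\bm g(A)\mid W\},\qquad
\tilde C=E\{A-m(Z,W)\mid A,W\}.
\]
If the components of $(\tilde{\bm g}^\T,\tilde C)$ are linearly independent, then $\bm\alpha$ is identified as the coefficient of $\tilde{\bm g}$ in the least squares regression of $Y$ on $\tilde{\bm g}$ and $\tilde C$.
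\end{corollary}

Corollary 1 of \citet{shuai2026} asks for linear independence of $\bm g(A)$ and $E\{m(Z,W)\mid A,W\}$. Read literally, without removing functions of $W$, that condition is not enough.

\begin{example}
Let $Z,W,U,\varepsilon,\zeta$ be independent standard normal variables, $g(A)=A$ and $A=Z+W+U+\varepsilon$. Then $E(U\mid A,W)=E(\varepsilon\mid A,W)=(A-W)/3$, and $E(Z+W\mid A,W)=(A+2W)/3$ is linearly independent of $A$. The outcome equations $Y=3U+W+\zeta$ and $Y=A+\sqrt7\,\zeta$ both give $Y\mid(A,W)\sim N(A,7)$. They produce the same observed laws, with $\alpha=0$ and $\alpha=1$ respectively.
\end{example}

\section{Estimation and Inference}\label{est}

The estimator of \citet{shuai2026} has three steps. First, $\hat m$ is fitted on $\mathcal O_1$. Second, $A-\hat m(Z)$ is regressed on $A$ in $\mathcal O_1$, possibly nonparametrically, to give $\hat C$. Third, $\hat{\bm\alpha}$ is the coefficient of $\bm g(A)$ in the least squares fit of $Y$ on $\bm g(A)$ and $\hat C(A)$ in $\mathcal O_2$. Their conditions concern the error $\delta=\sup_a|\hat C(a)-C(a)|$, taken over the support of $A$.

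\begin{assumption}\label{A3}
(i) $\delta=o_p(1)$; (ii) $\delta=o_p(n_1^{-1/4})$.
\end{assumption}

By \eqref{eq:reg}, the third step is a correctly specified regression with a generated regressor. The effect of such regressors on inference is well known \citep{pagan1984,murphy1985,hahn2013}, and the next theorem works out the standard expansion for this estimator. Let $\Pn$ denote the average over $\mathcal O_2$, let $F$ be the law of $A$, and define
\begin{gather*}
\bm w(A)=\bm D_{11}\bm g(A)+\bm D_{12}C(A),\qquad
\xi=Y-E(Y\mid A),\qquad
\bm V=\mathrm{var}\{\bm w(A)\xi\},\\
\bm B_n=\rho\sqrt{n_2}\int\bm w(a)\{\hat C(a)-C(a)\}\,dF(a).
\end{gather*}

\begin{theorem}\label{thm2}
Under Assumptions~\ref{A1}, \ref{A2} and~\ref{A3}(i), $\hat{\bm\alpha}\to\bm\alpha$ in probability. If also Assumption~\ref{A3}(ii) holds and $Y$, $\bm h(A)Y$ and $\bm h(A)\bm h(A)^\T$ are square integrable, then
\begin{equation}\label{eq:exp}
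\sqrt{n_2}(\hat{\bm\alpha}-\bm\alpha)=\sqrt{n_2}\,\Pn\{\bm w(A)\xi\}-\bm B_n+o_p(1).
\end{equation}
The first term on the right is independent of $\bm B_n$ and converges in law to $N(\bm 0,\bm V)$. The left side has that same limit if and only if $\bm B_n=o_p(1)$.
\end{theorem}

The matrix $\bm V$ equals the variance in Theorem 2 of \citet{shuai2026}, as we check in Section S3. That theorem asserts the limit $N(\bm 0,\bm V)$ with no condition on $\bm B_n$. The assertion can fail even when $\hat C$ comes from a correct parametric model.

\begin{example}
Let $Z$ be uniform on $\{-1,1\}$, let $U$ and $\varepsilon$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\eta\sim N(0,1)$, all independent. Take
\[
A=4Z+U+\varepsilon,\qquad Y=\alpha A+U+\eta .
\]
Since $2\sqrt3<4$, we have $Z=\mathrm{sign}(A)$ and $C(A)=A-4Z=U+\varepsilon$. By symmetry, $E(U\mid A)=E(\varepsilon\mid A)=C(A)/2$. Hence Assumptions~\ref{A1} and~\ref{A2} hold, and $\rho=1/2$. The weight $w$ is the linear combination of $A$ and $C$ with $E(wA)=1$ and $E(wC)=0$, namely $Z/4$. Also $\xi=(U-\varepsilon)/2+\eta$, so $V=3/32$.

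Fit $\hat m(Z)=\hat\gamma Z$ by least squares, so that $\hat\gamma$ is the average of $ZA$ over $\mathcal O_1$ and $\sqrt{n_1}(\hat\gamma-4)\to N(0,2)$ in law. The residual is already a function of $A$, giving $\hat C(a)=a-\hat\gamma\,\mathrm{sign}(a)$. Thus $\delta=|\hat\gamma-4|$, and Assumption~\ref{A3} holds. But $B_n=-\sqrt{n_2}(\hat\gamma-4)/8$ tends in law to $N(0,r/32)$. By \eqref{eq:exp}, the limiting variance of $\sqrt{n_2}(\hat\alpha-\alpha)$ is $(3+r)/32$, which exceeds $V$.
\end{example}

\section{Extension}\label{ext}

Equation \eqref{eq:reg} describes the population and does not involve $R$. The selection mechanism matters only for recovering the laws of $(Z,A)$ and $(A,Y)$. We can therefore replace $R\indep(Z,A,Y)$ by the following condition.

\begin{assumption}\label{A4}
$R\indep(Z,Y)\mid A$, and $0<P(R=1\mid A)<1$.
\end{assumption}

The overlap requirement is implicit in \citet{shuai2026}, whose Theorem 3 uses conditional laws given $A$ in both groups. That theorem now follows at once.

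\begin{theorem}[\citealp{shuai2026}]\label{thm3}
Under Assumptions~\ref{A1}, \ref{A2} and~\ref{A4}, the functions $m$, $C$ and $\bm w$ are identified, and $\bm\alpha=E\{\bm w(A)E(Y\mid A,R=1)\}$.
\end{theorem}

\section{Discussion}\label{dis}

Identification from an auxiliary instrument requires knowing the confounding bias, as a function of the treatment, up to a constant factor. The auxiliary dataset supplies that function, and the primary regression fits the factor. This is why the proof has no need to express the factor through the structural parameters.

The factor does matter for inference, since it multiplies the first-stage error in \eqref{eq:exp}. The numerical work of \citet{shuai2026} uses bootstrap intervals, so our correction of the variance does not by itself call those results into question. Finding the limit of $\bm B_n$ for particular nonparametric estimators of $C$ would complete the asymptotic theory, and we have not attempted it here.

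\section*{Supplementary Material}

\subsection*{S1. Proof of Proposition~\ref{prop}}

Neither $C(A)$ nor $E(\varepsilon\mid A)$ is zero, because $E\{AC(A)\}=\bm l^\T\bm l+\sigma^2$ and $E\{AE(\varepsilon\mid A)\}=\sigma^2$. For each $j$, write $E(U_j\mid A)=c_jC(A)+f_j(A)$ with $E\{f_j(A)C(A)\}=0$. The remainder $f_j(A)$ is centered and square integrable.

Suppose it is nonzero. Then the outcome equation $Y=\alpha f_j(A)+U_j$ satisfies Assumption~\ref{A1}, and $E(Y\mid A)=(\alpha+1)f_j(A)+c_jC(A)$. The right side of \eqref{eq:id} equals $\alpha+1$, a contradiction. Hence $E(\bm U\mid A)=\bm cC(A)$ with $\bm c=(c_1,\dots,c_t)^\T$, and $E(\varepsilon\mid A)=(1-\bm l^\T\bm c)C(A)$. The last variable is nonzero, so Assumption~\ref{A2} holds with $\bm v=\bm c/(1-\bm l^\T\bm c)$. \qed

\subsection*{S2. Proof of Corollary~\ref{cor}}

Both $\tilde C$ and $E(\bm\beta^\T\bm U\mid A,W)$ are constant multiples of $E(\varepsilon\mid A,W)$, and $\tilde C$ is nonzero. So, for some $\rho$,
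\[
E(Y\mid A,W)=\bm\alpha^\T\tilde{\bm g}+\rho\,\tilde C+\big[k(W)+\bm\alpha^\T E\{\bm g(A)\mid W\}\big].
\]
The variables $\tilde{\bm g}$ and $\tilde C$ have mean zero given $W$, and are therefore orthogonal to the term in square brackets. The normal equations then have the unique solution $(\bm\alpha^\T,\rho)^\T$. Both regressors are identified functions of $(A,W)$, since $m(Z,W)=E(A\mid Z,W)$. \qed

\subsection*{S3. Proof of Theorem~\ref{thm2}}

We omit the argument $A$. Put $\bm\theta=(\bm\alpha^\T,\rho)^\T$, $\Delta=\hat C-C$ and $\hat{\bm h}=\bm h+\bm e\Delta$, where $\bm e$ is the last coordinate vector. Since $|\Delta|\le\delta=o_p(1)$,
\[
\Pn(\hat{\bm h}\hat{\bm h}^\T)=\Pn(\bm h\bm h^\T)+O_p(\delta),\qquad
\Pn(\hat{\bm h}Y)=\Pn(\bm hY)+O_p(\delta).
\]
By the law of large numbers, $\hat{\bm D}=\{\Pn(\hat{\bm h}\hat{\bm h}^\T)\}^{-1}$ exists with probability tending to one, and $\hat{\bm\theta}=\hat{\bm D}\,\Pn(\hat{\bm h}Y)$ converges in probability to $\bm DE(\bm hY)=\bm\theta$. This proves consistency.

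For the expansion, \eqref{eq:reg} gives $Y=\hat{\bm h}^\T\bm\theta+\xi-\rho\Delta$, and hence
\[
\hat{\bm\theta}-\bm\theta=\hat{\bm D}\big\{\Pn(\bm h\xi)-\rho\,\Pn(\bm h\Delta)+\bm e\,\Pn(\Delta\xi)-\rho\,\bm e\,\Pn(\Delta^2)\big\}.
\]
Given $\mathcal O_1$, the function $\Delta$ is fixed and $\Delta\xi$ has mean zero. The conditional second moments of $\Delta\xi$ and $\|\bm h\Delta\|$ are at most $\delta^2E(\xi^2)$ and $\delta^2E\|\bm h\|^2$. Chebyshev's inequality, applied conditionally, shows that $\Pn(\Delta\xi)$ and $\Pn(\bm h\Delta)-\int\bm h\Delta\,dF$ are $o_p(n_2^{-1/2})$. So is $\Pn(\Delta^2)\le\delta^2$, by Assumption~\ref{A3}(ii). Therefore
\[
\hat{\bm\theta}-\bm\theta=\hat{\bm D}\Big\{\Pn(\bm h\xi)-\rho\int\bm h\Delta\,dF\Big\}+o_p(n_2^{-1/2}).
\]
The variable $\bm h\xi=\bm hY-\bm h\bm h^\T\bm\theta$ is centered and square integrable, and $\bm h\bm h^\T$ is square integrable. Thus the expression in braces and $\hat{\bm D}-\bm D$ are both $O_p(n_2^{-1/2}+\delta)$, and their product is $o_p(n_2^{-1/2})$. We may replace $\hat{\bm D}$ by $\bm D$, and the first block gives \eqref{eq:exp}.

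The first term on the right of \eqref{eq:exp} depends only on $\mathcal O_2$, and tends in law to $N(\bm 0,\bm V)$ by the central limit theorem. The second depends only on $\mathcal O_1$, so the two characteristic functions multiply. A normal characteristic function has no zeros. The sum therefore tends to $N(\bm 0,\bm V)$ exactly when the characteristic function of $\bm B_n$ tends to one everywhere, that is, when $\bm B_n=o_p(1)$. \qed

\medskip
\citet{shuai2026} write their variance as $\mathrm{var}[\bm wY+\{\partial\bm\alpha(\bm\mu)/\partial\bm\mu\}\bm X]$. There $\bm X$ lists the entries of $\bm h\bm h^\T$, $\bm\mu=E(\bm X)$ lists those of $\bm M=E(\bm h\bm h^\T)$, and $\bm\alpha(\bm\mu)$ is the first block of $\bm M^{-1}E(\bm hY)$. The derivative of $\bm M\mapsto\bm M^{-1}E(\bm hY)$ in the direction $\bm h\bm h^\T$ is $-\bm D\bm h\bm h^\T\bm\theta$. Their variance is thus $\mathrm{var}\{\bm w(Y-\bm h^\T\bm\theta)\}=\bm V$.

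\subsection*{S4. Proof of Theorem~\ref{thm3}}

The law $F$ is identified because $A$ is always observed. By Assumption~\ref{A4}, the joint law of $(Z,A)$ is $P(Z\in dz\mid A=a,R=0)\,F(da)$. This determines $m$, $C$, $\bm D$ and $\bm w$. The proof of Theorem~\ref{thm1} gives $\bm\alpha=E\{\bm w(A)Y\}$ before any use of $R$. It remains to condition on $A$ and note that $E(Y\mid A)=E(Y\mid A,R=1)$. \qed

\end{document}
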